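\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\gm}{g_{\rm max}}
\newcommand{\Gm}{\Gamma_{\rm max}}
\newcommand{\pO}{\partial\Omega}

\begin{document}
\title{Maximizing Reaction under a Concentration Bound:\\
Uniqueness and Sharp Rates of Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed mass of catalyst is to be placed in a bounded $C^2$ domain in $\R^3$ so as to maximize its total reaction with a diffusing substrate that has nonnegative, nonzero $H^2$ Dirichlet data. For linear and Michaelis--Menten kinetics, Feroz Khan and Li showed that the supremum is not attained and that there is no local maximizer. We make both results quantitative by bounding the $L^p$-norm of the catalyst concentration by $K$, where $2\le p\le\infty$. For all large $K$, the bounded problem has exactly one local maximizer, and its norm is $K$. We determine the gap between its reaction and the supremum to leading order as $K\to\infty$, with the exact constant and with no further assumption on the data. If the maxima of the boundary data are nondegenerate, the gap has order $K^{-2/3}$ for $p=2$ and $K^{-1/3}$ for $p=\infty$. We also find the asymptotic profile of the maximizer in $L^1$, provided that the maximum set of the boundary data has positive area or that the areas of the nearby superlevel sets satisfy a doubling condition.
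\end{abstract}

\allowdisplaybreaks

\section{Introduction}
\label{s:Intro}

The output of a catalytic reaction depends on where the catalyst is placed. This dependence has been studied for enzymes in cells \cite{BTG,Giunta} and for porous pellets in chemical engineering \cite{MGV}, and in both settings the best arrangements are often strongly concentrated. Feroz Khan and Li \cite{KL1} analyzed a variational model in which every arrangement can be improved, so that optimization leads to unlimited concentration. In this paper we determine how much reaction can be obtained with a given large degree of concentration, and which arrangement obtains it.

The model of \cite{KL1} is the following. Let $\Omega\subset\R^3$ be a bounded $C^2$ domain, let $M,\sigma>0$, and let $g\in H^2(\Omega)$ be nonnegative with $\gm:=\max_{\pO}g>0$. One maximizes
\begin{equation}
\label{J}
J[u]=\int_\Omega uf(\rho_u)\,dx\qquad\mbox{over}\qquad
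\cE=\Big\{u\in L^2(\Omega):\ u\ge0,\ \int_\Omega u\,dx=M\Big\}.
\end{equation}
Here $u$ is the catalyst concentration, and the substrate concentration $\rho_u\ge0$ solves
\begin{equation}
\label{BVP}
-\Delta\rho_u+\sigma\rho_u+uf(\rho_u)=0\quad\mbox{in }\Omega,\qquad \rho_u=g\quad\mbox{on }\pO.
\end{equation}
The kinetics is either linear, $f(s)=s$, or of Michaelis--Menten type, $f(s)=s/(1+s)$. We write $f_*=f(\gm)$ and $f_*'=f'(\gm)$.

The main results of \cite{KL1} are that $\sup_{\cE}J=Mf_*$, that this value is not attained, and that $J$ has no local maximizer in $\cE$. In the sequel \cite{KL2}, the same authors prove that $J$ has no critical point, and that it is strictly concave for the linear kinetics but can fail to be concave for the Michaelis--Menten kinetics. They also characterize the maximizing sequences and their limiting measures. In particular, such sequences are unbounded in $L^2(\Omega)$ and concentrate on the set $\Gm=\{y\in\pO:g(y)=\gm\}$. These results do not give the rate at which the supremum can be approached, and they do not select a shape for the concentrating catalyst.

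To study these questions, we fix $p\in[2,\infty]$, with conjugate exponent $q\in[1,2]$, and define
\begin{equation}
\label{DK}
D[u]=Mf_*-J[u],\qquad \cE_K=\{u\in\cE:\|u\|_{L^p(\Omega)}\le K\},\qquad D_K=\min_{u\in\cE_K}D[u].
\end{equation}
We call $D[u]$ the deficit of $u$. The case $p=2$ measures concentration in the norm used in \cite{KL1}. The case $p=\infty$ imposes a maximal packing density, a simple form of the molecular size effect discussed there. Our results hold for both kinetics and are as follows.

First, every local maximizer of $J$ in $\cE_K$ has norm exactly $K$. For all large $K$ there is only one, denoted $u_K$, and it is the global maximizer; cf.\ Theorem~\ref{t:unique}. For $p=2$, the first statement contains the non-existence of local maximizers in $\cE$. For the linear kinetics, uniqueness already follows from the concavity proved in \cite{KL2}. For the Michaelis--Menten kinetics, we show that all local maximizers lie in a convex set on which $J$ is strictly concave.

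Second, we find the leading term of $D_K$ as $K\to\infty$ for every $g$ as above. If $\Gm$ has zero area, then $D_K/\Lambda_K\to f_*'$, where $r=1+2/q$ and
\begin{equation}
\label{Lambda}
\Lambda_K=\min\left\{\int_{\pO}(\gm-g)\,m\,dS+f_*\left(\frac1{rK}\int_{\pO}m^r\,dS\right)^q:\ m\ge0,\ \int_{\pO}m\,dS=M\right\};
\end{equation}
cf.\ Theorem~\ref{t:null}. This problem on the boundary is solved explicitly in Lemma~\ref{l:m}. If $\Gm$ has positive area, as for constant $g$, then $K^qD_K$ converges to an explicit positive constant; cf.\ Theorem~\ref{t:positive}. As an example, suppose that $\Gm$ consists of finitely many points $y_i$, near which $g|_{\pO}$ is $C^2$ with negative definite Hessian $-S_i$ at $y_i$. With $\omega=2\pi\sum_i(\det S_i)^{-1/2}$, we obtain
\begin{equation}
\label{Morse}
D_K\sim f_*'M^2\Big(\frac{f_*}{3\omega^2}\Big)^{1/3}K^{-2/3}\quad(p=2),\qquad
D_K\sim\frac35f_*'M\Big(\frac{9f_*M^2}{4\omega^2}\Big)^{1/3}K^{-1/3}\quad(p=\infty).
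\end{equation}
For such $g$, every maximizing sequence $\{v_n\}$ of the original problem \eqref{J} therefore satisfies
\[
\liminf_{n\to\infty}\ \|v_n\|_{L^2(\Omega)}^{2/3}\,\big(Mf_*-J[v_n]\big)\ge f_*'M^2\Big(\frac{f_*}{3\omega^2}\Big)^{1/3},
\]
and equality holds along the maximizers $u_K$ for $p=2$.

Third, we give an explicit boundary layer $u_K^*$ such that $u_K-u_K^*\to0$ in $L^1(\Omega)$; cf.\ Theorems~\ref{t:null} and \ref{t:positive}. If $\Gm$ has zero area, this requires the doubling condition \eqref{doubling}, which holds in the example above. In that example, the mass is shared among the points $y_i$ in proportion to $(\det S_i)^{-1/2}$, and the layer has width of order $\ve=K^{-q/6}$ and depth of order $\ve^4$. By comparison, the caps used in \cite{KL1} have width $\ve$ and depth $\ve^3$, and for smooth data the estimates there bound their deficit by $O(\|u\|_{L^2(\Omega)}^{-2/5})$.

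The two terms in \eqref{Lambda} describe a competition. The first draws the catalyst toward $\Gm$. The second accounts for the depletion of substrate in a layer that the bound $K$ prevents from being thin, and it favors spreading along $\pO$. To derive them, we reduce $D$ to a convex quadratic functional and match an explicit competitor with a lower bound obtained from test functions.

Several ingredients come from earlier work. We use the first and second variations and a barrier estimate from \cite{KL1}. Our treatment of the second variation starts from the multiplier $f'/f$, which is used in \cite{KL2} to construct the example of non-concavity. The optimality condition for \eqref{Lambda} is an instance of the equal marginal returns principle of \cite{Giunta}. Duality through H\"older's inequality is standard for optimal potentials with an $L^p$-bound \cite{BGRV}, and our normal profiles come from the equipartition argument familiar from phase transitions \cite{Modica}. Step-shaped catalyst profiles in pellets are classical \cite{MGV}. Small-volume limits with concentration at the boundary have been studied for principal eigenvalues; see, e.g., \cite{MPV,NSV}.

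Section~\ref{s:Prelim} collects the results that we quote and some estimates near the boundary. Section~\ref{s:Unique} proves uniqueness and the reduction to a quadratic functional. Sections~\ref{s:Null} and \ref{s:Positive} treat maximum sets of zero and of positive area, respectively.

\section{Preliminary Results}
\label{s:Prelim}

The following assumptions are in force throughout. The first three are those of \cite{KL1}.
\begin{compactenum}
\item[(A1)] $\Omega\subset\R^3$ is a bounded domain of class $C^2$.
\item[(A2)] $M>0$ and $\sigma>0$.
\item[(A3)] $g\in H^2(\Omega)\subset C(\overline\Omega)$, $g\ge0$, and $\gm>0$.
\item[(A4)] $2\le p\le\infty$ and $1/p+1/q=1$.
\end{compactenum}
Both kinetics are smooth and concave, with $f(0)=0$ and $0<f_*'\le f'\le1$ on $[0,\gm]$. The letters $c$ and $C$ denote positive constants depending only on $\Omega,M,\sigma,g,f,p$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $|\cdot|$ for volume, $|\cdot|_{\pO}$ for area, and $d(x)$ for the distance from $x$ to $\pO$. The symbol $\sim$ means that the ratio tends to $1$. For $p=\infty$, the power $z^{1/p}$ means $1$ if $z>0$ and $0$ if $z=0$.

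We quote the following from \cite[Theorems~2.1 and 4.1--4.3, Lemmas~3.1 and 4.1]{KL1}. The weak continuity in Part (1) is \cite[Proposition~2.1]{KL2}.

\begin{proposition}
\label{p:known}
\begin{compactenum}
\item[{\rm(1)}] For $0\le u\in L^2(\Omega)$, problem \eqref{BVP} has a unique nonnegative weak solution. It satisfies $\rho_u\in H^2(\Omega)$ and $\rho_u<\gm$ in $\Omega$. The functional $J$ is sequentially weakly continuous on $\cE\subset L^2(\Omega)$.
\item[{\rm(2)}] For $u\in\cE$, there is a unique $\psi_u\in H_0^1(\Omega)\cap H^2(\Omega)$ with
\begin{equation}
\label{psi}
-\Delta\psi_u+\sigma\psi_u=uf'(\rho_u)(1-\psi_u),
\end{equation}
and $0\le\psi_u\le1$.
\item[{\rm(3)}] Let $u_0,u_1\in\cE$, $v=u_1-u_0$, and $\alpha(t)=J[u_0+tv]$. Then $\alpha\in C([0,1])\cap C^2([0,1))$. With $u=u_0+tv$,
\begin{align}
\label{first}
\alpha'(t)&=\int_\Omega f(\rho_u)(1-\psi_u)v\,dx,\\
\label{second}
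\alpha''(t)&=\int_\Omega(1-\psi_u)\left[2vf'(\rho_u)z+uf''(\rho_u)z^2\right]dx,
\end{align}
where $z\in H_0^1(\Omega)\cap H^2(\Omega)$ solves
\begin{equation}
\label{z}
-\Delta z+(\sigma+uf'(\rho_u))z=-vf(\rho_u).
\end{equation}
\item[{\rm(4)}] If $\ell>0$ is sufficiently small and $S\subset\{d<\ell\}$ is measurable, then the solution in $H_0^1(\Omega)$ of $-\Delta\phi=\chi_S$ satisfies $0\le\phi\le\ell^2$.
\end{compactenum}
\end{proposition}

Let $G:L^2(\Omega)\to H_0^1(\Omega)\cap H^2(\Omega)$ be the inverse of $-\Delta+\sigma$. It is self-adjoint, compact on $L^2(\Omega)$, and preserves nonnegativity. With $\|\phi\|_\sigma^2=\int_\Omega(|\nabla\phi|^2+\sigma\phi^2)\,dx$, we have
\begin{equation}
\label{dual}
\int_\Omega u\,Gu\,dx=\max_{\phi\in H_0^1(\Omega)}\Big(2\int_\Omega u\phi\,dx-\|\phi\|_\sigma^2\Big).
\end{equation}
Let $\rho_0$ be the solution of \eqref{BVP} for $u=0$, and let $\nu$ be the outer unit normal. We set
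\[
H=\gm-\rho_0\quad\mbox{in }\Omega,\qquad \gamma=\gm-g\quad\mbox{and}\quad a=\partial_\nu\rho_0\quad\mbox{on }\pO.
\]
Thus $H\in H^2(\Omega)$ has trace $\gamma\in H^1(\pO)\cap C(\pO)$, and $a\in L^2(\pO)$. Equations \eqref{BVP} and \eqref{psi} give
\begin{equation}
\label{rep}
\gm-\rho_u=H+G(uf(\rho_u))\le H+f_*Gu,\qquad \psi_u\le Gu.
\end{equation}
Define $\Theta_u=f_*-f(\rho_u)(1-\psi_u)$. By \eqref{first}, the derivative of $D$ at $u$ in the direction $w-u$, $w\in\cE$, is $\int_\Omega\Theta_u(w-u)\,dx$. By \eqref{rep} and the bounds on $f'$,
\begin{equation}
\label{Theta}
0<f_*'(\gm-\rho_u)\le f_*-f(\rho_u)\le\Theta_u\le H+2f_*Gu\qquad\mbox{in }\Omega.
\end{equation}
We will compare $D[u]=\int_\Omega u(f_*-f(\rho_u))\,dx$ with the convex functional
\[
Q[u]=\int_\Omega uH\,dx+f_*\int_\Omega u\,Gu\,dx.
\]

For some $s_0>0$, the map $(y,s)\mapsto y-s\nu(y)$ is a $C^1$-diffeomorphism of $\pO\times[0,s_0]$ onto $\{x\in\overline\Omega:d(x)\le s_0\}$, with $d=s$. We identify functions on these two sets. Then
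\[
dx=j(y,s)\,dS\,ds,\qquad j=1+O(s),\qquad |\nabla\phi|^2=|\partial_s\phi|^2+(1+O(s))|\nabla_y\phi|^2.
\]
The symbol $\iint$ denotes integration over $Z=\pO\times(0,\infty)$ with respect to the product measure, without the factor $j$.

\begin{lemma}
\label{l:H}
\begin{compactenum}
\item[{\rm(1)}] $\|\partial_sH(\cdot,s)-a\|_{L^2(\pO)}\le C\sqrt s$ for $0<s<s_0$.
\item[{\rm(2)}] $H\ge cd$ in $\Omega$, and $a\ge c$ a.e.\ on $\Gm$.
\item[{\rm(3)}] For $0<\lambda\le\gm$, the function $\zeta=(\lambda-H)_+$ satisfies $\|\zeta\|_\sigma^2\le\lambda\int_{\{\gamma<\lambda\}}|a|\,dS$.
\end{compactenum}
\end{lemma}

\begin{proof}
(1) We have $\partial_sH(\cdot,0)=a$, and $\partial_s^2H=\nu\cdot(\nabla^2H)\nu$ is square integrable. Integrate in $s$ and apply the Cauchy--Schwarz inequality.

(2) Since $(-\Delta+\sigma)H=\sigma\gm$ and $\gamma\ge0$, we have $H\ge\sigma\gm G1$. The function $G1$ is positive in $\Omega$ and belongs to $C^1(\overline\Omega)$, so Hopf's lemma gives $G1\ge cd$; cf.\ \cite[Lemma~3.4 and Theorem~9.15]{GT}. By Part (1), $H(\cdot,s)/s\to a$ in $L^2(\Gm)$ as $s\to0$, which gives the bound on $a$.

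(3) We have $\zeta\le\rho_0$ in $\Omega$ and $\nabla\zeta=\nabla\rho_0$ a.e.\ on $\{\zeta>0\}$. By Green's formula,
\[
\|\zeta\|_\sigma^2\le\int_\Omega(\nabla\rho_0\cdot\nabla\zeta+\sigma\rho_0\zeta)\,dx=\int_{\pO}a(\lambda-\gamma)_+\,dS.\qedhere
\]
\end{proof}

The next lemma provides the upper bounds in both of the last two sections.

\begin{lemma}
\label{l:layer}
Let $u\in\cE$ vanish outside $\{d<T\}$, where $T\le s_0$, and let $V(y,s)=\int_s^\infty(uj)(y,s')\,ds'$. Then
\[
Q[u]\le\int_{\pO}\gamma V(\cdot,0)\,dS+\iint aV+(1+CT)f_*\iint V^2+CT\Big(\iint V^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
For $\phi\in H^1(\Omega)$, integration by parts in $s$ gives
\[
\int_\Omega u\phi\,dx=\int_{\pO}V(\cdot,0)\phi\,dS+\iint V\partial_s\phi.
\]
For $\phi=H$, we use that $\|\partial_sH-a\|_{L^2(\pO\times(0,T))}\le CT$ by Lemma~\ref{l:H}(1). For $\phi=Gu$, the left side is $\|\phi\|_\sigma^2$ and the right side is at most $(1+CT)\|V\|_{L^2(Z)}\|\phi\|_\sigma$. Hence $\int_\Omega u\,Gu\,dx\le(1+CT)\iint V^2$.
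\end{proof}

\section{Uniqueness of Local Maximizers}
\label{s:Unique}

From now on $K>M|\Omega|^{-1/q}$, so that the constant function $M/|\Omega|$ has $L^p$-norm less than $K$. The set $\cE_K$ is convex and weakly compact in $L^2(\Omega)$. Hence $D$ and $Q$ attain their minima on it. We denote the minimum of $Q$ by $Q_K$.

\begin{definition}
A function $u\in\cE_K$ is a stationary point of $J$ in $\cE_K$ if $\int_\Omega\Theta_u(w-u)\,dx\ge0$ for all $w\in\cE_K$.
\end{definition}

Every local maximizer of $J$ in $\cE_K$ is stationary, whether locality refers to the $L^2$-norm or only to line segments.

\begin{theorem}
\label{t:unique}
\begin{compactenum}
\item[{\rm(1)}] Every stationary point $u$ of $J$ in $\cE_K$ satisfies $\|u\|_p=K$.
\item[{\rm(2)}] For all sufficiently large $K$, there is exactly one stationary point $u_K$. It is the only local maximizer and the global maximizer of $J$ in $\cE_K$.
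\item[{\rm(3)}] As $K\to\infty$, we have $D_K\sim f_*'Q[u_K]\sim f_*'Q_K$, and $u_K$ vanishes outside $\{d<T_K\}$ for some $T_K\to0$.
\end{compactenum}
\end{theorem}

The proof begins with a competitor that works against all $u\in\cE$ at once.

\begin{lemma}
\label{l:w}
For each $\delta>0$, there is a bounded $w_\delta\in\cE$ such that
\[
\int_\Omega w_\delta(H+2f_*Gu)\,dx\le\delta\qquad\forall u\in\cE.
\]
\end{lemma}

\begin{proof}
The set $\Sigma=\{\gamma<\delta/(4M)\}$ is nonempty and open in $\pO$. Let $S\subset\Omega$ correspond to $\Sigma\times(0,\ell)$, and let $w=M\chi_S/|S|$. For small $\ell$, uniform continuity gives $H\le\delta/(2M)$ on $S$. By comparison and Proposition~\ref{p:known}(4), $Gw\le M\ell^2/|S|\le C\ell/|\Sigma|_{\pO}$. Since $\int_\Omega w\,Gu\,dx=\int_\Omega u\,Gw\,dx\le M\|Gw\|_\infty$, it suffices to take $\ell$ small.
\end{proof}

\begin{lemma}
\label{l:linear}
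Let $u\in\cE_K$, and let $\Theta\in C(\overline\Omega)$ satisfy $0<\Theta\le H+2f_*Gu$ in $\Omega$. Suppose that $u$ minimizes $w\mapsto\int_\Omega\Theta w\,dx$ over $\cE_K$. Then $\|u\|_p=K$. Moreover, for each $\eta>0$ there is $K(\eta)$, independent of $u$ and $\Theta$, such that $\Theta\le\eta$ a.e.\ on $\{u>0\}$ if $K\ge K(\eta)$.
\end{lemma}

\begin{proof}
If $\|u\|_p<K$, then $u+t(w_\delta-u)\in\cE_K$ for small $t>0$. This gives $0<\int_\Omega\Theta u\,dx\le\delta$ for every $\delta>0$, which is impossible.

Let $S=\{\Theta<\eta/2\}$ and $\delta=M\eta/4$. Since $\int_\Omega\Theta w_\delta\,dx\le\delta$, at least half of the mass of $w_\delta$ lies in $S$. Thus
\[
|S|\ge c_\eta:=M/(2\|w_\delta\|_\infty).
\]
Suppose first that $p=\infty$ and $K>M/c_\eta$. Then $u<K$ on a subset of $S$ of positive measure. If $u$ had positive mass in $\{\Theta>\eta\}$, we could move some of it to that subset and decrease $\int_\Omega\Theta u\,dx$. This proves the claim for $p=\infty$.

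Let $p<\infty$. The minimum of $\int_\Omega\Theta w\,dx$ over $w\ge0$ is a convex function of the prescribed value of $\int_\Omega w\,dx$ and the upper bound on $\int_\Omega w^p\,dx$. It is finite near $(M,K^p)$, because constant functions are admissible there. A subgradient provides Lagrange multipliers $\lambda\in\R$ and $\mu\ge0$ such that $u$ minimizes $\int_\Omega[(\Theta-\lambda)w+\mu w^p/p]\,dx$ over all nonnegative $w\in L^p(\Omega)$. Consequently,
\[
\Theta\le\lambda\quad\mbox{a.e.\ on }\{u>0\},\qquad \mu u^{p-1}=(\lambda-\Theta)_+\quad\mbox{a.e.\ in }\Omega.
\]
Suppose $\lambda>\eta$. Then $\mu u^{p-1}\ge\lambda/2$ on $S$, while $\mu u^{p-1}\le\lambda$ in $\Omega$. Hence $\mu>0$, $u$ is bounded, and $u\ge\|u\|_\infty/2$ on $S$. It follows that $\|u\|_\infty\le2M/c_\eta$ and $K\le2M|\Omega|^{1/p}/c_\eta$. For larger $K$ we must therefore have $\lambda\le\eta$.
\end{proof}

For $\eta>0$, we define the convex set
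\[
\cC_\eta=\{u\in\cE:\ u=0\mbox{ a.e.\ on }\{H>\eta\}\mbox{ and }Gu\le\eta\mbox{ in }\Omega\}.
\]

\begin{lemma}
\label{l:localize}
Let $\eta>0$. If $K$ is sufficiently large, then all stationary points of $J$ in $\cE_K$ and all minimizers of $Q$ in $\cE_K$ belong to $\cC_\eta$.
\end{lemma}

\begin{proof}
Let $0<\eta'<f_*/2$ and $K\ge K(\eta')$. If $u$ is stationary, Lemma~\ref{l:linear} applies with $\Theta=\Theta_u$. By \eqref{Theta}, $f(\rho_u)\ge f_*/2$ a.e.\ on $\{u>0\}$. Then \eqref{rep} and \eqref{Theta} give $f_*'(H+\frac12f_*Gu)\le\eta'$ a.e.\ on that set. If $u$ minimizes $Q$, then Lemma~\ref{l:linear} applies with $\Theta=H+2f_*Gu$, the gradient of $Q$ at $u$.

In both cases, a small enough $\eta'$ gives $H\le\eta$ and $Gu\le\eta$ a.e.\ on $\{u>0\}$. Testing the equation for $Gu$ with $(Gu-\eta)_+\in H_0^1(\Omega)$, we get
\[
\|(Gu-\eta)_+\|_\sigma^2\le\int_\Omega u(Gu-\eta)_+\,dx=0.
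\]
Thus $Gu\le\eta$ in all of $\Omega$.
\end{proof}

\begin{lemma}
\label{l:concave}
If $\eta>0$ is sufficiently small, then $J$ is strictly concave on $\cC_\eta$, and
\begin{equation}
\label{DQ}
|D[u]-f_*'Q[u]|\le C\eta\,Q[u]\qquad\forall u\in\cC_\eta.
\end{equation}
\end{lemma}

\begin{proof}
Put $\eta_1=(1+f_*)\eta$, and assume $\eta\le1/2$ and $\eta_1\le\gm/2$. For $u\in\cC_\eta$, write $\rho=\rho_u$ and $\psi=\psi_u$. By \eqref{rep},
\begin{equation}
\label{small}
\gm-\rho\le\eta_1\quad\mbox{on }\{H\le\eta\},\qquad 0\le\psi\le\eta\quad\mbox{in }\Omega.
\end{equation}
On $\{u>0\}$ we thus have $f(\rho)=(1+O(\eta))f_*$ and $f_*-f(\rho)=(1+O(\eta))f_*'(\gm-\rho)$. Since $G$ preserves nonnegativity, \eqref{rep} also gives $\gm-\rho=(1+O(\eta))(H+f_*Gu)$. This proves \eqref{DQ}.

Let $u_0\ne u_1$ belong to $\cC_\eta$, let $v=u_1-u_0$, and let $u=u_0+tv$ with $0<t<1$. We show that \eqref{second} is negative. Let $z$ solve \eqref{z}, and set
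\[
E=\int_\Omega\left[|\nabla z|^2+(\sigma+uf'(\rho))z^2\right]dx.
\]
The function $v$ vanishes outside $\{H\le\eta\}$, and $f(\rho)>0$ on that set. Hence $z\ne0$ and $E>0$. Define
\[
\theta=(\rho-\gm+\eta_1)_+\in[0,\eta_1],\qquad
\beta=(1-\psi)\,\frac{f'(\gm-\eta_1+\theta)}{f(\gm-\eta_1+\theta)}.
\]
Then $\beta\in H^1(\Omega)\cap L^\infty(\Omega)$, $\beta\ge f_*'/(2f_*)$, and $|\nabla\beta|\le C(|\nabla\theta|+|\nabla\psi|)$. By \eqref{small}, $\beta f(\rho)=(1-\psi)f'(\rho)$ wherever $v\ne0$. Testing \eqref{z} with $\beta z$ therefore yields
\begin{equation}
\label{mult}
\int_\Omega(1-\psi)vf'(\rho)z\,dx=\int_\Omega\beta z\,vf(\rho)\,dx\le-\frac{f_*'}{2f_*}E+\|z\nabla\beta\|_2\,E^{1/2}.
\end{equation}
Since $z$ is bounded, $\theta z^2$ and $\psi z^2$ belong to $H_0^1(\Omega)$. We test \eqref{BVP} with the first and \eqref{psi} with the second, and obtain
\[
\|z\nabla\theta\|_2^2\le2\eta_1\|z\nabla\theta\|_2\,E^{1/2},\qquad
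\|z\nabla\psi\|_2^2\le2\eta\|z\nabla\psi\|_2\,E^{1/2}+\eta E.
\]
Hence $\|z\nabla\beta\|_2\le C(\eta E)^{1/2}$, and \eqref{mult} is negative for small $\eta$. The remaining term in \eqref{second} is nonpositive because $f''\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:unique}]
Part (1) follows from \eqref{Theta} and Lemma~\ref{l:linear}.

Fix $\eta$ as in Lemma~\ref{l:concave}. For large $K$, all stationary points lie in $\cC_\eta$. If $u_0\ne u_1$ were two of them, strict concavity and stationarity of $u_0$ would give $J[u_1]<J[u_0]$. The reverse inequality would hold by symmetry. Since a global maximizer exists and is stationary, Part (2) follows.

Let $v_K$ minimize $Q$ in $\cE_K$. By Lemma~\ref{l:localize}, $u_K,v_K\in\cC_{\eta_K}$ for some $\eta_K\to0$. Then \eqref{DQ} gives
\[
(f_*'-o(1))Q_K\le(f_*'-o(1))Q[u_K]\le D_K\le D[v_K]\le(f_*'+o(1))Q_K.
\]
The statement about the support of $u_K$ follows from $H\ge cd$.
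\end{proof}

\section{Rate and Profile for a Maximum Set of Zero Area}
\label{s:Null}

In this section, $|\Gm|_{\pO}=0$. We set $r=1+2/q=3-2/p$ and, for real $n>0$,
\[
A(\lambda)=|\{\gamma<\lambda\}|_{\pO},\qquad I_n(\lambda)=\int_{\pO}(\lambda-\gamma)_+^n\,dS.
\]
Note that $A(\lambda)>0$ for $\lambda>0$ and $A(\lambda)\to0$ as $\lambda\to0$. We first solve the boundary problem \eqref{Lambda}.

\begin{lemma}
\label{l:m}
For each $K>0$, the equation
\begin{equation}
\label{lambda}
K^q=qf_*\Big(\frac{I_{1+q/2}(\lambda)}r\Big)^{q-1}\Big(\frac M{I_{q/2}(\lambda)}\Big)^{q+1}
\end{equation}
has a unique solution $\lambda=\lambda_K>0$, and $\lambda_K\to0$ as $K\to\infty$. Put
\[
b=(\lambda-\gamma)_+,\qquad m=\frac{Mb^{q/2}}{I_{q/2}(\lambda)},\qquad W=\frac M{q+2}\,\frac{I_{1+q/2}(\lambda)}{I_{q/2}(\lambda)}.
\]
Then $m$ is the unique minimizer in \eqref{Lambda}, and
\begin{equation}
\label{value}
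\Lambda_K=\int_{\pO}\gamma m\,dS+W=M\lambda-(q+1)W,\qquad W\le\frac{M\lambda}{q+2}\le\Lambda_K.
\end{equation}
\end{lemma}

\begin{proof}
The right side of \eqref{lambda} is continuous and positive, and it is $O(1/\lambda)$ as $\lambda\to\infty$. H\"older's inequality gives $I_{1+q/2}\ge cI_{q/2}^r$. So the right side is at least $cI_{q/2}^{-2/q}$, which tends to infinity as $\lambda\to0$. Thus solutions exist, and they tend to $0$ as $K\to\infty$.

Take any solution, and define
\begin{equation}
\label{k}
k=K^q\Big(\frac1r\int_{\pO}m^r\,dS\Big)^{1-q}.
\end{equation}
Since $r(q-1)+2/q=q+1$, equation \eqref{lambda} is equivalent to
\begin{equation}
\label{EL}
b=(qf_*/k)\,m^{2/q}.
\end{equation}
The functional in \eqref{Lambda} is strictly convex on nonnegative functions in $L^r(\pO)$. Its gradient at $m$ is $\gamma+(qf_*/k)m^{2/q}=\max\{\gamma,\lambda\}$, which equals $\lambda$ on $\{m>0\}$ and is at least $\lambda$ elsewhere. Hence $m$ is the unique minimizer, and it determines $\lambda$.

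Multiplying \eqref{EL} by $m$ and using $qr=q+2$, we find
\begin{equation}
\label{W}
W=\frac1{q+2}\int_{\pO}bm\,dS=\frac{f_*}{rk}\int_{\pO}m^r\,dS=f_*\Big(\frac1{rK}\int_{\pO}m^r\,dS\Big)^q.
\end{equation}
Now \eqref{value} follows, since $\int_{\pO}\gamma m\,dS=M\lambda-(q+2)W$ and $b\le\lambda$.
\end{proof}

We distribute the mass $m(y)$ along the normal at $y$ as follows. With $k$ as in \eqref{k}, let $U\ge0$ solve $\partial_sU=-kU^{2/p}$ with $U(y,0)=m(y)$, and let $u^*=-\partial_sU$. Explicitly,
\[
U=me^{-ks}\quad(p=2),\qquad U=\big(m^{1-2/p}-(1-2/p)ks\big)_+^{1/(1-2/p)}\quad(2<p\le\infty).
\]
For $p=\infty$, this gives $u^*=K\chi_{\{s<m(y)/K\}}$. For large $K$, let
\[
N=\{\gamma<\lambda_K\}\times(0,\lambda_K),
\]
regarded also as a subset of $\Omega$. We define $u_K^*=u^*$ on $N$ and $u_K^*=0$ on $\Omega\setminus N$.

\begin{theorem}
\label{t:null}
Assume $|\Gm|_{\pO}=0$.
\begin{compactenum}
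\item[{\rm(1)}] As $K\to\infty$, we have $D_K\sim f_*'\Lambda_K$.
\item[{\rm(2)}] If in addition
\begin{equation}
\label{doubling}
\limsup_{\lambda\to0^+}A(2\lambda)/A(\lambda)<\infty,
\end{equation}
then $\|u_K-u_K^*\|_1\to0$ as $K\to\infty$.
\end{compactenum}
\end{theorem}

\begin{proof}
We write $\lambda=\lambda_K$. For Part (1), by Theorem~\ref{t:unique}(3) and \eqref{value}, it suffices to show that $Q_K=\Lambda_K+o(\lambda)$. The proof has four steps.

{\it Step 1: Identities for the profile.} Let $\Xi=(qf_*/k)U^{2/q}$. By \eqref{EL} and $2/p+2/q=2$,
\begin{equation}
\label{Xi}
\Xi(\cdot,0)=b,\qquad\partial_s\Xi=-2f_*U,\qquad U=M\,\Xi^{q/2}/I_{q/2}(\lambda).
\end{equation}
We use $U$ as the variable of integration on each normal line. Together with \eqref{k} and \eqref{W}, this gives
\begin{equation}
\label{identities}
\iint u^*=M,\qquad f_*\iint U^2=W,\qquad\|u^*\|_{L^p(Z)}=K,\qquad\iint u^*\Xi=qW.
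\end{equation}
The function $u^*$ is a constant multiple of $\Xi^{q-1}\chi_{\{\Xi>0\}}$. So equality holds in H\"older's inequality, and
\begin{equation}
\label{Xinorm}
K\|\Xi\|_{L^q(Z)}=qW.
\end{equation}
Since $A(\lambda)\to0$, we also have
\begin{equation}
\label{negligible}
\int_{\{\gamma<\lambda\}}(1+a^2+|\nabla_y\gamma|^2)\,dS\to0.
\end{equation}

{\it Step 2: The upper bound.} As $U$ is nonincreasing in $s$ and $\iint U^2\le C\lambda$,
\[
\int_{\pO}U(y,\lambda)\,dS\le\frac1\lambda\iint_NU\le\frac1\lambda\big(\lambda A(\lambda)\big)^{1/2}\|U\|_{L^2(Z)}\le CA(\lambda)^{1/2}\to0.
\]
Hence $\|u_K^*\|_1\to M$. The function $\hat u=Mu_K^*/\|u_K^*\|_1$ belongs to $\cE$, and $\|\hat u\|_p\le(1+o(1))K$.

We apply Lemma~\ref{l:layer} to $\hat u$ with $T=\lambda$. The corresponding $V$ satisfies $V\le(1+o(1))U$ and vanishes in $Z\setminus N$. By \eqref{negligible},
\[
\iint|a|V\le\Big(\lambda\int_{\{\gamma<\lambda\}}a^2\,dS\Big)^{1/2}\|V\|_{L^2(Z)}=o(\lambda).
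\]
Thus $Q[\hat u]\le(1+o(1))\big(\int_{\pO}\gamma m\,dS+W\big)+o(\lambda)=(1+o(1))\Lambda_K$.

Fix $\vartheta>1$. For large $K$, the function $\hat u$ constructed with $K/\vartheta$ in place of $K$ lies in $\cE_K$. By \eqref{Lambda}, $\Lambda_{K/\vartheta}\le\vartheta^q\Lambda_K$. Letting $K\to\infty$ and then $\vartheta\to1$, we obtain $\limsup Q_K/\Lambda_K\le1$.

{\it Step 3: The lower bound.} By \eqref{Xi}, $\Xi(y,\cdot)$ solves $\partial_s\Xi=-k_1\Xi^{q/2}$ with initial value $b(y)$, where $k_1>0$ does not depend on $y$. The right side is nonincreasing in $\Xi$, so the solution is a $1$-Lipschitz function of its initial value. As $b\in H^1(\pO)$, it follows that $\Xi$ is of class $H^1$ near $\pO$, with $|\nabla_y\Xi|\le|\nabla_yb|$.

Define $\xi=(\Xi-s)_+$. Since $\Xi\le b\le\lambda$, this function vanishes in $Z\setminus N$. It extends by zero to an element of $H^1(\Omega)$ with trace $b$. On $N$,
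\[
0\le\xi\le\Xi\le\lambda,\qquad|\partial_s\xi|\le2f_*U+1,\qquad|\nabla_y\xi|\le|\nabla_y\gamma|.
\]
By \eqref{identities} and \eqref{negligible}, $\|\xi\|_\sigma\le2(f_*W)^{1/2}+o(\sqrt\lambda)$. The function $\zeta=(\lambda-H)_+$ also has trace $b$, and $\|\zeta\|_\sigma^2=o(\lambda)$ by Lemma~\ref{l:H}(3) and \eqref{negligible}. Therefore
\[
\phi:=\zeta-\xi\in H_0^1(\Omega),\qquad\|\phi\|_\sigma^2\le4f_*W+o(\lambda).
\]
We insert $\phi/(2f_*)$ in \eqref{dual} and use $H+\zeta\ge\lambda$. This gives, uniformly for $u\in\cE$,
\begin{equation}
\label{lower}
Q[u]\ge\int_\Omega u(H+\zeta-\xi)\,dx-\frac{\|\phi\|_\sigma^2}{4f_*}\ge M\lambda-W-\int_\Omega u\,\Xi_N\,dx-o(\lambda),
\end{equation}
where $\Xi_N=\Xi$ on $N$ and $\Xi_N=0$ on $\Omega\setminus N$. If $u\in\cE_K$, then by \eqref{Xinorm},
\begin{equation}
\label{Holder}
\int_\Omega u\,\Xi_N\,dx\le K\|\Xi_N\|_q\le(1+C\lambda)\,qW.
\end{equation}
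Hence $Q_K\ge M\lambda-(q+1)W-o(\lambda)=\Lambda_K-o(\lambda)$. This proves Part (1).

{\it Step 4: The profile.} Assume \eqref{doubling}. Since $(\lambda/2)^nA(\lambda/2)\le I_n(\lambda)\le\lambda^nA(\lambda)$, we have
\[
I_{q/2}(\lambda)\ge c\lambda^{q/2}A(\lambda)\qquad\mbox{and}\qquad W\ge c\lambda.
\]
By Theorem~\ref{t:unique}(3) and Part (1), $Q[u_K]=\Lambda_K+o(\lambda)$. So \eqref{lower} and \eqref{Holder} imply
\begin{equation}
\label{nearHolder}
\int_\Omega u_K\Xi_N\,dx\sim K\|\Xi_N\|_q\sim qW.
\end{equation}
Fix $\ve\in(0,1)$ and let $S=\{\Xi_N>\ve\lambda\}$. We claim that $\int_S|u_K-u_K^*|\,dx\to0$.

If $p=\infty$, then $u_K\le K=u_K^*$ on $S$. By \eqref{nearHolder}, $\int_\Omega(K-u_K)\Xi_N\,dx=o(\lambda)$, and the claim follows.

If $p<\infty$, then $u_K^*$ is a constant multiple of $\Xi_N^{q-1}$, so that $\int_\Omega u_K^*\Xi_N\,dx=\|u_K^*\|_p\|\Xi_N\|_q$. By \eqref{Xinorm} and \eqref{nearHolder}, $\|\Xi_N\|_q\sim\|\Xi\|_{L^q(Z)}$, and hence $\|u_K^*\|_p\sim K$. Pairing $u_K+u_K^*$ with $\Xi_N$ shows that $\|u_K+u_K^*\|_p\ge(2-o(1))K$. The uniform convexity of $L^p(\Omega)$ gives $\|u_K-u_K^*\|_p=o(K)$. On the other hand, $\ve\lambda|S|^{1/q}\le\|\Xi_N\|_q\le C\lambda/K$. The claim now follows from H\"older's inequality.

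On each normal line, the last identity in \eqref{Xi} shows that the mass of $u^*$ in $\{\Xi\le\ve\lambda\}$ is at most $M(\ve\lambda)^{q/2}/I_{q/2}(\lambda)\le C\ve^{q/2}/A(\lambda)$. Thus $\int_{\Omega\setminus S}u_K^*\,dx\le C\ve^{q/2}$. Since $\|u_K^*\|_1\to M=\|u_K\|_1$,
\[
\|u_K-u_K^*\|_1=2\int_\Omega(u_K^*-u_K)_+\,dx+o(1)\le C\ve^{q/2}+o(1).
\]
As $\ve$ is arbitrary, Part (2) follows.
\end{proof}

\begin{corollary}
\label{c:power}
Suppose $A(\lambda)\sim\omega\lambda^\kappa$ as $\lambda\to0^+$, where $\omega,\kappa>0$. Let $B=\kappa\int_0^1(1-s)^{q/2}s^{\kappa-1}\,ds$. Then $\|u_K-u_K^*\|_1\to0$ and
\[
D_K\sim\frac{(1+2\kappa)Mf_*'}{q+2+2\kappa}\,\lambda_K,\qquad
\lambda_K\sim\left(\frac{q^qM^{q+1}f_*}{(q+2+2\kappa)^{q-1}\,\omega^2B^2\,K^q}\right)^{1/(1+2\kappa)}.
\]
\end{corollary}

\begin{proof}
The assumption implies $|\Gm|_{\pO}=0$ and \eqref{doubling}. From $I_n(\lambda)=n\int_0^\lambda(\lambda-s)^{n-1}A(s)\,ds$, we get
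\[
I_{q/2}(\lambda)\sim\omega B\lambda^{\kappa+q/2},\qquad\frac{I_{1+q/2}(\lambda)}{I_{q/2}(\lambda)}\sim\frac{q+2}{q+2+2\kappa}\,\lambda.
\]
Substitute these in \eqref{lambda} and \eqref{value}, and apply Theorem~\ref{t:null}.
\end{proof}

\begin{remark}
\rm Near a nondegenerate maximum with Hessian $-S_i$, the set $\{\gamma<\lambda\}$ is asymptotically an ellipse of area $2\pi\lambda(\det S_i)^{-1/2}$. In the example of section~\ref{s:Intro}, we thus have $\kappa=1$ and $B=2/(q+2)$, and Corollary~\ref{c:power} gives \eqref{Morse}. The mass of $m$ near $y_i$ is asymptotically proportional to $(\det S_i)^{-1/2}$. The width of the layer has order $\lambda_K^{1/2}$. Since $m$ has size $1/\lambda_K$, the second identity in \eqref{identities} shows that the depth has order $\lambda_K^2$.
\end{remark}

\begin{remark}
\rm For every $g$ satisfying (A3) and all large $K$,
\[
cK^{-q}\le D_K\le CK^{-q/9}.
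\]
If $\Gm$ has positive area, this follows from Theorem~\ref{t:positive} below. Otherwise, the lower bound follows from Jensen's inequality in \eqref{Lambda}. For the upper bound, the embedding $H^2(\Omega)\subset C^{0,1/2}(\overline\Omega)$ gives $A(\lambda)\ge c\lambda^4$. A density that is constant on $\{\gamma<\lambda\}$ and zero elsewhere then gives $\Lambda_K\le M\lambda+CK^{-q}\lambda^{-8}$, and we take $\lambda=K^{-q/9}$. Every exponent strictly between $q/9$ and $q$ occurs. Indeed, for $y_0\in\pO$ and $\alpha>1/2$, the function $g=1-(|x-y_0|/\operatorname{diam}\Omega)^\alpha$ satisfies (A3) and has $\kappa=2/\alpha$.
\end{remark}

\section{Rate and Profile for a Maximum Set of Positive Area}
\label{s:Positive}

We now assume $|\Gm|_{\pO}>0$. The catalyst no longer needs to concentrate along the boundary, and the slope $a$ of the unperturbed substrate enters at leading order. Recall that $a\ge c$ a.e.\ on $\Gm$. For $y\in\Gm$ and $z\ge0$, let
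\[
P(y,z)=a(y)z+f_*z^2.
\]
For $\mu>0$, the equation $P(y,m(y))=\mu$ defines a positive function $m\le(\mu/f_*)^{1/2}$ on $\Gm$. Its integral is continuous and strictly increasing in $\mu$, with range $(0,\infty)$. We fix $\mu$ by requiring $\int_{\Gm}m\,dS=M$, and set
\[
L=\int_{\Gm}\int_0^{m(y)}P(y,z)^{1/q}\,dz\,dS,\qquad k=L^{1-q}.
\]
For $y\in\Gm$, let $U(y,\tau)\ge0$ solve
\begin{equation}
\label{ODE}
\partial_\tau U=-kP(y,U)^{1/p},\qquad U(y,0)=m(y),
\end{equation}
and let $U(y,\cdot)=0$ for $y\notin\Gm$. Set $u^*=-\partial_\tau U$. This function is bounded. Since $P(y,z)\ge cz$ and $1/p<1$, there is $T_0$ such that $U=0$ for $\tau\ge T_0$. Using $U$ as the variable of integration, we find
\begin{equation}
\label{identities2}
\iint u^*=M,\qquad\iint(aU+f_*U^2)=L/k=L^q,\qquad\|u^*\|_{L^p(Z)}=1.
\end{equation}
For large $K$, we define $u_K^*(y,s)=K^qu^*(y,K^qs)$ near $\pO$ and extend it by zero to $\Omega$.

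\begin{theorem}
\label{t:positive}
Assume $|\Gm|_{\pO}>0$. Then, as $K\to\infty$,
\[
D_K\sim f_*'L^qK^{-q}\qquad\mbox{and}\qquad\|u_K-u_K^*\|_1\to0.
\]
\end{theorem}

We first show that $u^*$ is the unique solution of the limiting problem.

\begin{lemma}
\label{l:limit}
Let $\tilde u\ge0$ be a function on $Z$ that vanishes for $y\notin\Gm$, with $\iint\tilde u=M$ and $\|\tilde u\|_{L^p(Z)}\le1$. Let $\tilde U(y,\tau)=\int_\tau^\infty\tilde u(y,\tau')\,d\tau'$. Then $\iint(a\tilde U+f_*\tilde U^2)\ge L^q$, with equality only if $\tilde u=u^*$.
\end{lemma}

\begin{proof}
The function $z\mapsto\int_0^zP(y,z')^{1/q}\,dz'$ is strictly convex. Its derivative at $m(y)$ is $\mu^{1/q}$, which is independent of $y$. Since $\tilde U(\cdot,0)$ and $m$ have the same integral,
\[
L\le\int_{\Gm}\int_0^{\tilde U(y,0)}P(y,z)^{1/q}\,dz\,dS=\iint\tilde u\,P(y,\tilde U)^{1/q}\le\Big(\iint P(y,\tilde U)\Big)^{1/q}.
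\]
Equality in the first inequality forces $\tilde U(\cdot,0)=m$. Equality in the last one, which is H\"older's, then forces $\tilde u=kP(y,\tilde U)^{1/p}$. So $\tilde U$ solves \eqref{ODE}, which has only one nonnegative solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:positive}]
Let $t=K^{-q}$. We proceed in four steps.

{\it Step 1: The upper bound.} By \eqref{identities2}, $\|u_K^*\|_1=(1+O(t))M$ and $\|u_K^*\|_p=(1+O(t))K$. We apply Lemma~\ref{l:layer} to $\hat u=Mu_K^*/\|u_K^*\|_1$ with $T=T_0t$. Here $V(y,s)\le(1+O(t))U(y,s/t)$, and $\gamma=0$ and $a>0$ a.e.\ on $\Gm$. Hence $Q[\hat u]\le tL^q+O(t^{3/2})$. We replace $K$ by $K/\vartheta$ and let $\vartheta\searrow1$, as in the proof of Theorem~\ref{t:null}. With Theorem~\ref{t:unique}(3), this gives
\begin{equation}
\label{upper2}
\limsup_{K\to\infty}Q[u_K]/t=\limsup_{K\to\infty}Q_K/t\le L^q.
\end{equation}

{\it Step 2: Compactness.} By Theorem~\ref{t:unique}(3), $u_K$ vanishes outside $\{d<T_K\}$ with $T_K\to0$. Define $\tilde u_K(y,\tau)=t\,(u_Kj)(y,t\tau)$ on $Z$. Then
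\[
\iint\tilde u_K=M,\qquad\|\tilde u_K\|_{L^p(Z)}\le1+o(1),\qquad\iint\tau\tilde u_K\le C.
\]
The last bound follows from $H\ge cd$ and \eqref{upper2}. Any sequence $K\to\infty$ therefore has a subsequence along which $\tilde u_K\rightharpoonup\tilde u$ in $L^2(Z)$. The last bound also shows that $\iint\tilde u_K\varphi\to\iint\tilde u\varphi$ for every bounded measurable $\varphi$. In particular, $\tilde u\ge0$, $\iint\tilde u=M$, and $\|\tilde u\|_{L^p(Z)}\le1$. Define $\tilde U$ as in Lemma~\ref{l:limit}.

{\it Step 3: The lower bound.} For fixed $T$, Lemma~\ref{l:H}(1) gives
\[
t^{-1}H(y,t\tau)-t^{-1}\gamma(y)-\tau a(y)\to0\qquad\mbox{in }L^2(\pO\times(0,T)).
\]
Since $H\ge0$ and $\gamma\ge0$, it follows for all $n,T>0$ that
\[
\liminf\frac1t\int_\Omega u_KH\,dx\ge\iint_{\{\tau<T\}}(n\gamma+\tau a)\,\tilde u.
\]
The left side is finite by \eqref{upper2}. Letting $n\to\infty$, we see that $\tilde u=0$ for $y\notin\Gm$. Letting $T\to\infty$, we then obtain
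\begin{equation}
\label{lowH}
\liminf\frac1t\int_\Omega u_KH\,dx\ge\iint\tau a\tilde u=\iint a\tilde U.
\end{equation}

Next, let $\varphi\in C_c^1(Z)$. Let $\chi$ be a smooth function equal to $1$ on $[0,s_0/2]$ and to $0$ near $s_0$. The function
\[
\phi(y,s)=t\,\chi(s)\int_0^{s/t}\varphi(y,\tau)\,d\tau,
\]
extended by zero, belongs to $H_0^1(\Omega)$. It satisfies $\|\phi\|_\sigma^2=t\iint\varphi^2+O(t^2)$, and $t^{-1}\int_\Omega u_K\phi\,dx\to\iint\tilde U\varphi$ by Step 2. Hence \eqref{dual} gives
\begin{equation}
\label{lowG}
\liminf\frac1t\int_\Omega u_K\,Gu_K\,dx\ge\sup_{\varphi}\iint(2\tilde U\varphi-\varphi^2)=\iint\tilde U^2.
\end{equation}

{\it Step 4: Conclusion.} By \eqref{upper2}, \eqref{lowH}, \eqref{lowG}, and Lemma~\ref{l:limit},
\[
L^q\ge\limsup\frac{Q[u_K]}t\ge\liminf\frac{Q[u_K]}t\ge\iint(a\tilde U+f_*\tilde U^2)\ge L^q.
\]
Thus $Q[u_K]/t\to L^q$ and $\tilde u=u^*$. These limits do not depend on the subsequence, so they hold as $K\to\infty$. The formula for $D_K$ follows from Theorem~\ref{t:unique}(3).

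If $p<\infty$, weak convergence and $\limsup\|\tilde u_K\|_{L^p(Z)}\le\|u^*\|_{L^p(Z)}$ imply strong convergence in $L^p(Z)$. If $p=\infty$, then $u^*$ is a characteristic function and $\tilde u_K\le1+o(1)$. In both cases, $\tilde u_K\to u^*$ in $L^1$ of the set $\{u^*>0\}$, which has finite measure. The two functions have the same total mass, so the convergence holds in $L^1(Z)$. Since $j\to1$ uniformly on $\{d<T_K\}$, we conclude that $\|u_K-u_K^*\|_1\to0$.
\end{proof}

\end{document}
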